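# PLSA – A PARALLEL LOCALIZATION AND SEARCH ALGORITHM WITH NEARLY OPTIMAL SAMPLE COMPLEXITY FOR STOCHASTIC COMMON VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge2$ monotone variational inclusions in a Hilbert space of dimension $1\le d\le\infty$ that have a common solution within distance $R$ of the starting point. Their single-valued parts are $L$-Lipschitz and are observed with fresh unbiased noise of variance at most $\sigma^2$. We prove that the optimal number of parallel sampling rounds for making all residuals at most $\varepsilon\le\min\{\sigma,LR/3\}$ is
$$(\sigma/\varepsilon)^2\,(LR/\varepsilon)^{2(d-1)/(d+1)},$$
up to a factor polylogarithmic in $NLR/\varepsilon$, uniformly in $d$. The exponent of $1/\varepsilon$ is therefore $4d/(d+1)$, whereas it is $2$ for a single monotone equation. The lower bound already holds for one smooth convex function and one known half-space.

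**Keywords.** Common variational inclusion; Error bound; Oracle complexity; Resolvent; Stochastic approximation.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space of dimension $d\in\{1,2,\ldots,\infty\}$. Given monotone $L$-Lipschitz mappings $F_i:H\to H$ and maximal monotone operators $A_i:H\to2^H$, the common variational inclusion (CVI) asks us to
$$\text{find } x^*\in H\quad\text{such that}\quad 0\in F_i(x^*)+A_i(x^*),\qquad i=1,\ldots,N. \tag{1.1}$$
Its solution set is denoted by $\Omega$. The choice $F_i=\nabla f_i$, $A_i=\partial g_i$ gives common minimizers of the convex functions $f_i+g_i$, a model used for image restoration in [19]. Normal cones $A_i=N_{K_i}$ give the common solutions to variational inequalities of Censor *et al.* [7]. The case $N=2$ also contains the constrained monotone equation
$$\text{find } x^*\in K\quad\text{such that}\quad F(x^*)=0. \tag{1.2}$$

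Write $J_A=(I+A)^{-1}$. For problem (1.1), Li, Dong and Gibali [14] proposed the parallel scheme
$$\begin{cases} z_n^i=J_{r_n^iA_i}(v_n-r_n^iF_i(v_n)),\\ y_n^i=v_n-\gamma_n^i\big[(v_n-z_n^i)-r_n^i(F_i(v_n)-F_i(z_n^i))\big],\\ u_{n+1}=P_{C_n\cap Q_n}u_0,\end{cases}$$
in which $v_n$ is a multi-step inertial extrapolation of $u_n$, and the half-space $C_n$ is built from the point $y_n^i$ farthest from $u_n$. They proved strong convergence, extending the hybrid methods of [9]. Their analysis uses exact values of $F_i$ and gives no rate.

When the operators come from data, one often has only unbiased samples of $F_i$, with variance at most $\sigma^2$. We ask how many samples are then needed. Accuracy is measured by the largest natural residual
$$\rho(x)=\max_{1\le i\le N}\frac1\lambda\big\|x-J_{\lambda A_i}(x-\lambda F_i(x))\big\|,\qquad \lambda=\frac1{2L}. \tag{1.3}$$
It vanishes exactly on $\Omega$, and it equals $\max_i\|F_i(x)\|$ when all $A_i=0$.

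The single problem has been studied extensively. Minibatch extragradient and forward-backward-forward methods reach residual $\varepsilon$ with about $\varepsilon^{-4}$ samples [5, 11]. For $A=0$, the optimal order is $\sigma^2/\varepsilon^2$ as $\varepsilon\to0$, up to logarithms and in every dimension. This was shown by Foster *et al.* [10] for gradients and by Chen and Luo [8] in the monotone setting; see [13, 20] for recent developments.

These faster methods do not carry over to (1.1). For instance, gradients $F_i$ with a common zero $x^*$ have the same common zeros as their sum, but their values can cancel. The standard estimate
$$\sum_i\|F_i(x)\|^2\le L\Big\|\sum_iF_i(x)\Big\|\,\|x-x^*\|$$
requires solving the summed equation to accuracy of order $\varepsilon^2$, which again costs $\varepsilon^{-4}$ samples. As far as we know, no bounds better than $\varepsilon^{-2}$ from below and $\varepsilon^{-4}$ from above, up to logarithms, were available for (1.1).

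We close this gap in every dimension. Put
$$\kappa=\frac{LR}{\varepsilon},\qquad V=\frac{\sigma^2}{\varepsilon^2},\qquad \Psi=V\kappa^{2(d-1)/(d+1)},\qquad \ell=\log(N\kappa), \tag{1.4}$$
where $R$ bounds the initial distance to $\Omega$. For $d=\infty$, exponents are understood as limits. In one *round*, every $F_i$ is sampled once. Theorems 3.6 and 4.3 show that, for $N\ge2$ and $\varepsilon\le\min\{\sigma,LR/3\}$, the least number $n^*$ of rounds that guarantees $\rho\le\varepsilon$ with probability $3/4$ satisfies
$$c_0\Psi\ \le\ n^*\ \le\ C\min\{d,\ell\}^{12}\ell^3\,\Psi, \tag{1.5}$$
with absolute constants $c_0,C>0$. Up to logarithms, this gives the following orders.

| Dimension | $1$ | $2$ | $3$ | $d$ | $\infty$ |
|---|---|---|---|---|---|
| Rounds for residual $\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-8/3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4d/(d+1)}$ | $\varepsilon^{-4}$ |
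| Residual after $n$ rounds | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-1/3}$ | $n^{-(d+1)/(4d)}$ | $n^{-1/4}$ |

Thus no method, inertial or otherwise, attains the usual rate $n^{-1/2}$ for two inclusions in the plane. On the other hand, the order $\varepsilon^{-4}$ can be beaten in every finite dimension.

The same exponent governs the distance to $\Omega$. Suppose that a linear error bound holds with condition number $\chi\ge1$, and that $LR\le\chi\sigma$. Then reaching distance $\Delta\le R/2000$ takes $\chi^{4d/(d+1)}\sigma^2/(L\Delta)^2$ rounds, up to a factor polylogarithmic in $N\chi$ (Theorems 3.7 and 4.5).

Our algorithm first spends a few accurate evaluations to find an ellipsoid in which approximate solutions occupy a definite volume. It then searches a grid with many cheap evaluations, and monotonicity saves one dimension of this search.

Several of the tools are classical. Shallow cuts and the median estimator go back to Nemirovski and Yudin [15], and ellipsoid methods with noisy data appear in [2]. Our lower bound combines the information inequalities used in stochastic optimization [1] with a hidden-cell argument familiar from continuum-armed bandits [12]. Similar dimension-dependent exponents occur in upper bounds for noiseless nonconvex minimization [6, 18].

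Section 2 collects the tools. Section 3 contains the algorithms and their analysis, Section 4 constructs worst-case examples, and Section 5 concludes.

## 2. Preliminaries

The closed unit ball is denoted by $\mathbb B$, and $t_+=\max\{t,0\}$. The symbols $c_0$ and $C$ stand for positive absolute constants that may change from line to line.

**Definition 2.1.** A mapping $G:H\to H$ is *firmly nonexpansive* if
$$\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle\quad\text{for all }x,y\in H.$$

Such a mapping is monotone and nonexpansive. If $A$ is maximal monotone, then $J_A$ and $I-J_A$ are firmly nonexpansive. If $\varphi$ is convex and continuous, then $I-J_{\partial\varphi}$ is the gradient of the Moreau envelope of $\varphi$, which is convex; see [3].

**Lemma 2.2.** *Let $A$ be maximal monotone and let $F$ be monotone and $\frac12$-Lipschitz. Then $J_{F+A}x$ is the fixed point of the $\frac12$-contraction $y\mapsto J_A(x-Fy)$. The mapping $G=I-J_{F+A}$ is firmly nonexpansive, has the same zeros as $F+A$, and satisfies*
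$$\|x-J_A(x-Fx)\|\le\tfrac32\|Gx\|.$$

*Proof.* The equation $z=J_A(x-Fz)$ is equivalent to $x\in z+Fz+Az$. It is solvable for every $x$, so $F+A$ is maximal monotone by Minty's theorem. The inequality follows from $\|z-J_A(x-Fx)\|\le\frac12\|z-x\|$. □

**Lemma 2.3.** [4] *Let $E=c+T\mathbb B\subset\mathbb R^d$, with $T$ symmetric and positive definite, and let $g\ne0$. The set*
$$\{y\in E:\ \langle g,y-c\rangle\le\|Tg\|/(2d)\}$$
*is contained in an explicitly computable ellipsoid of volume at most $e^{-1/(8(d+1))}\operatorname{vol}E$.*

Indeed, the shallow-cut formula gives the volume ratio $\frac{d+1/2}{d+1}\big(\frac{d^2-1/4}{d^2-1}\big)^{(d-1)/2}$ for $d\ge2$, and the ratio is $3/4$ for $d=1$.

Given $Y_1,\ldots,Y_k\in H$, let $r_j$ be the least radius of a closed ball centered at $Y_j$ that contains more than half of these points. Their *median* is the first $Y_j$ with minimal $r_j$.

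**Lemma 2.4.** (cf. [15]) *If $\mathbb E[\|Y_j-y\|^2\mid Y_1,\ldots,Y_{j-1}]\le s^2$ for every $j$, then the median $Y$ satisfies $\mathbb P(\|Y-y\|>6ts)\le t^{-k}$ for all $t\ge1$.*

*Proof.* Call $Y_j$ good if $\|Y_j-y\|\le2ts$. This fails with conditional probability at most $1/(4t^2)$. Hence more than half of the points are good, except with probability at most $2^k(4t^2)^{-k/2}=t^{-k}$. In that case $\min_jr_j\le4ts$, and the ball that defines the median contains a good point. □

**Lemma 2.5.** [16, Chapter 2] *For probability measures $P,Q$ and an event $W$, the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P\|Q)\ge2\,(P(W)-Q(W))^2,\qquad \mathrm{KL}(P\|Q)\ge P(W)\log\frac1{Q(W)}-\log2 .$$

We also use the chain rule in the following form. Let $P$ and $Q$ be the laws of the run of one adaptive algorithm, including its random seed, under two Gaussian oracles with the same covariance $\Sigma$. If the conditional means of the $j$th answer differ by $\mu_j$, then
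$$\mathrm{KL}(P\|Q)=\tfrac12\,\mathbb E_P\sum_j\langle\mu_j,\Sigma^{-1}\mu_j\rangle. \tag{2.1}$$

## 3. Main Results

We take the origin as the starting point and impose the following conditions.

(C1) There is a point $x^*\in\Omega$ with $\|x^*\|\le R$.

(C2) Every $F_i$ is monotone and $L$-Lipschitz.

(C3) Every $A_i$ is maximal monotone, and its resolvents are available exactly.

(C4) In one round, the algorithm chooses $x^1,\ldots,x^N$ and receives the vectors $F_i(x^i)+\xi^i$. Conditionally on the past, $\mathbb E\xi^i=0$ and $\mathbb E\|\xi^i\|^2\le\sigma^2$.

Algorithms know $L,R,\sigma,\varepsilon$ and may be adaptive and randomized. The number $n^*$ in (1.5) is the least $n$ for which some algorithm with at most $n$ rounds returns $\hat x$ with $\mathbb P(\rho(\hat x)\le\varepsilon)\ge3/4$ whenever (C1)–(C4) hold.

In this section $V\ge1$ and $\kappa\ge3$. Multiplying $F_i,A_i,\sigma,\varepsilon$ by $1/(2L)$ does not change (1.4). Up to Theorem 3.6 we may therefore assume that
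$$L=\tfrac12,\qquad\lambda=1,\qquad R=2\kappa\varepsilon .$$
Put $G_i=I-J_{F_i+A_i}$. By Lemma 2.2,
$$\rho(x)\le\tfrac32\max_i\|G_ix\|,\qquad \|G_ix\|^2\le\langle G_ix,x-x^*\rangle. \tag{3.1}$$
To *estimate at $x$ to accuracy $\eta$* means to compute vectors $g_i$ with $\|g_i-G_ix\|\le\eta$ for all $i$. Lemma 3.1 below does this with high probability.

The first method is intended for the case $d<\infty$ and $\kappa^{2/(d+1)}\ge8d^2$.

---

**Algorithm 1 (PLSA)**

**Step 0.** Set $E=R\mathbb B$ and
$$m=\lfloor\kappa^{2/(d+1)}\rfloor,\qquad\omega=\frac{\varepsilon}{5\sqrt d},\qquad\eta=\frac{\omega^2m}{2^{10}d^{7/2}R}.$$

**Step 1.** Write $E=c+T\mathbb B$ with $T$ symmetric and positive definite, and let $e_1,\ldots,e_d$ be an orthonormal eigenbasis of $T$. The *test points* are $c\pm Te_j/(4d)$, $j=1,\ldots,d$.

- If some test point $p$ has $\|p\|>R$, set $g=p$ and go to Step 2.
- Otherwise, estimate at all test points to accuracy $\eta$. If one of the computed vectors $g$ satisfies $\|Tg\|\ge12dR\eta$, go to Step 2 with this $g$. If none does, go to Step 3.

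**Step 2.** Replace $E$ by the ellipsoid of Lemma 2.3 and return to Step 1.

**Step 3.** Form the grid
$$S=\Big\{c+\sum_{j=1}^d\Big(\frac{2k_j-1}m-1\Big)Te_j:\ k_1,\ldots,k_d\in\{1,\ldots,m\}\Big\}.$$

**Step 4.** Choose $x\in S$ that maximizes $\min_e|S\cap(x+\mathbb R_+e)|$, where $e$ ranges over $\pm e_1,\ldots,\pm e_d$. Estimate at $x$ to accuracy $\omega$, obtaining $g_1,\ldots,g_N$.

- If $\langle g_i,e\rangle\le2\omega$ for all $i$ and $e$, return $x$.
- Otherwise, choose $i$ and $e$ with $\langle g_i,e\rangle>2\omega$, delete the closed ray $x+\mathbb R_+e$ from $S$, and repeat Step 4.

---

Since $8d^2\le m\le\kappa$, we have $\eta\le\varepsilon\le R$. We first bound the cost of an estimate.

**Lemma 3.1.** *Let $\|x-x^*\|\le D$ with $D$ known, and let $0<\eta\le D$ and $0<\beta\le\frac12$. One can estimate at $x$ to accuracy $\eta$, with failure probability at most $\beta$, in*
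$$C\Big(\frac{\sigma^2}{\eta^2}+\log\frac{2D}\eta\Big)\log\frac N\beta$$
*rounds.*

*Proof.* The indices $i$ are treated in parallel. Let $z=J_{F_i+A_i}x$, $y_0=x$ and $y_{j+1}=J_{A_i}(x-\hat F_j)$, where $\hat F_j$ is the mean of $b_j=\lceil16(16/9)^j\sigma^2/D^2\rceil$ samples of $F_i(y_j)$. The numbers $s_j=(\mathbb E\|y_j-z\|^2)^{1/2}$ satisfy
$$s_0\le D,\qquad s_{j+1}\le\tfrac12s_j+\sigma/\sqrt{b_j}.$$
By induction, $s_j\le(3/4)^jD$. Stop at the first $j$ with $(3/4)^jD\le\eta/12$. This takes at most $C(\sigma^2/\eta^2+\log(2D/\eta))$ rounds.

Repeat the computation $\lceil\log_2(N/\beta)\rceil$ times and take the median of the resulting vectors $x-y_j$. Lemma 2.4 with $t=2$ and a union bound over $i$ give the claim. □

In the next three lemmas, all estimates are assumed to have their stated accuracy.

**Lemma 3.2.** *Step 2 is executed at most $8d(d+1)\log(6R/\eta)$ times. When Step 3 is reached, $x^*\in E$ and*
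$$\|TG_ip\|\le16dR\eta\quad\text{for all } i\text{ and all test points }p. \tag{3.2}$$

*Proof.* The ball $U=x^*+\frac\eta{6R}(R\mathbb B-x^*)$ has radius $\eta/6$. It contains $x^*$, is contained in $R\mathbb B$, and lies within distance $\eta/3$ of $x^*$. We show that every cut preserves $U$. Let $y\in U$, and note that $\langle g,p-c\rangle\le\|Tg\|/(4d)$ for every test point $p$ and every vector $g$.

If $g=p$ and $\|p\|>R$, then $\langle g,y-p\rangle\le0$, so $y$ is preserved.

Otherwise, $g$ is an estimate of some $G_ip$ with $\|p\|\le R$. Then $\|g\|\le3R$, and (3.1) gives $\langle g,x^*-p\rangle\le2R\eta$. Hence
$$\langle g,y-c\rangle\le R\eta+2R\eta+\frac{\|Tg\|}{4d}\le\frac{\|Tg\|}{2d}.$$
Thus $U\subset E$ at all times, and Lemma 2.3 bounds the number of cuts.

At Step 3 all test points lie in $R\mathbb B$, so
$$\|c\|\le R,\qquad\|T\|\le4dR. \tag{3.3}$$
Therefore $\|TG_ip\|\le12dR\eta+\|T\|\eta\le16dR\eta$. □

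The final ellipsoid may still be large, and the residual at its center may be much greater than $\varepsilon$. Nevertheless, a grid adapted to it cannot miss all approximate solutions.

**Lemma 3.3.** *The grid of Step 3 contains a point $x^\circ$ with $\max_i\|G_ix^\circ\|\le\omega$.*

*Proof.* Put $s=1/(8d^{3/2})$. Fix $i$ and $y\in c+sT\mathbb B$, and let $\gamma=TG_iy$. Some test point $p$ satisfies
$$\langle G_iy,p-c\rangle\ge\frac{\|\gamma\|}{4d^{3/2}}=2s\|\gamma\|.$$
Also, $\|T^{-1}(p-y)\|\le1/(2d)$. Monotonicity and (3.2) yield
$$s\|\gamma\|\le\langle G_iy,p-y\rangle\le\langle G_ip,p-y\rangle\le8R\eta .$$
Since $x^*\in E$, we have $\|T^{-1}(y-x^*)\|\le2$. Consequently,
$$\langle G_iy,y-x^*\rangle\le2\|\gamma\|\le128\,d^{3/2}R\eta .$$

Now put $t=8d^2/m\in(0,1]$ and $x=x^*+t(y-x^*)$. By (3.1) and monotonicity along the segment $[x^*,y]$,
$$\|G_ix\|^2\le t\langle G_ix,y-x^*\rangle\le t\langle G_iy,y-x^*\rangle\le\frac{2^{10}d^{7/2}R\eta}m=\omega^2 .$$
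This holds for all $i$. As $y$ varies, the points $T^{-1}(x-c)$ fill a closed ball of radius $ts=\sqrt d/m$ with center in $\mathbb B$. In the basis $(e_j)$, the set $T^{-1}(S-c)$ consists of the centers of the $m^d$ equal subcubes of $[-1,1]^d$. It therefore meets this ball. □

**Lemma 3.4.** *Step 4 is executed at most $1+4d\,m^{d-1}\log\kappa$ times, and it returns a point $x$ with $\rho(x)\le\varepsilon$.*

*Proof.* If the ray $x+\mathbb R_+e$ is deleted, then $\langle G_ix,e\rangle>\omega$ for some $i$. By monotonicity, $\langle G_iy,e\rangle>\omega$ at every point $y$ of the ray. Hence $x^\circ$ is never deleted.

For the current set $S$, let $q=\lceil|S|/(2dm^{d-1})\rceil$. For each direction $e$, the set $S$ is covered by $m^{d-1}$ lines parallel to $e$. So at most $(q-1)m^{d-1}$ points $x\in S$ satisfy $|S\cap(x+\mathbb R_+e)|<q$. Since $2d(q-1)m^{d-1}<|S|$, some $x\in S$ has at least $q$ points of $S$ on each of its $2d$ rays.

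Every deletion thus removes at least the fraction $1/(2dm^{d-1})$ of $S$. Initially $|S|=m^d\le\kappa^2$, and $S$ never becomes empty. This proves the bound on the number of executions.

At termination, $\|G_ix\|\le2\sqrt d\,\omega+\omega\le3\varepsilon/5$ for all $i$, and (3.1) gives $\rho(x)\le\varepsilon$. □

In high dimension we use a minibatch version of Tseng's method [17, 5], with a farthest-point selection in the spirit of [14]. This part of the argument is standard.

---

**Algorithm 2**

**Step 0.** Set $x_0=0$, $b=\lceil2^{14}V\rceil$, $k=\lceil\log_2N\rceil+4$ and $n_0=\lceil32R^2/\varepsilon^2\rceil$. Perform Steps 1 and 2 for $n=0,\ldots,n_0-1$.

**Step 1.** Let $\hat F_n^i$ be the median of $k$ means, each of $b$ samples of $F_i(x_n)$. Compute
$$z_n^i=J_{A_i}(x_n-\hat F_n^i),\qquad i_n\in\arg\max_i\|x_n-z_n^i\|.$$

**Step 2.** Let $\tilde F_n$ be the mean of $b$ new samples of $F_{i_n}(z_n^{i_n})$, and set
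$$x_{n+1}=z_n^{i_n}+\hat F_n^{i_n}-\tilde F_n .$$

**Step 3.** Return one of $x_0,\ldots,x_{n_0-1}$, chosen uniformly at random.

---

**Lemma 3.5.** *In every dimension, Algorithm 2 uses at most $CV\kappa^2\log(2N)$ rounds, and its output $\hat x$ satisfies $\mathbb P(\rho(\hat x)\le\varepsilon)\ge3/4$.*

*Proof.* The number of rounds is $n_0(k+1)b$. Let $\zeta_n=\max_i\|\hat F_n^i-F_i(x_n)\|$. For $t\ge4$, Lemma 2.4 gives
$$\mathbb P(\zeta_n^2>36t\sigma^2/b)\le Nt^{-k/2}\le t^{-2}.$$
Integration yields $\mathbb E\zeta_n^2\le153\sigma^2/b$.

Write $i=i_n$, $z=z_n^i$ and $s_n=\|x_n-z\|$. The vector $w=x_n-z-\hat F_n^i+F_i(z)$ belongs to $(F_i+A_i)(z)$, so $\langle w,z-x^*\rangle\ge0$. It follows that
$$\|x_n-w-x^*\|^2\le\|x_n-x^*\|^2-s_n^2+\|\hat F_n^i-F_i(z)\|^2\le\|x_n-x^*\|^2-\tfrac12s_n^2+2\zeta_n^2 .$$
The point $x_{n+1}$ differs from $x_n-w$ by a conditionally centered vector of variance at most $\sigma^2/b$. Moreover, $\rho(x_n)\le s_n+\zeta_n$. Therefore
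$$\mathbb E\rho(x_n)^2\le4\,\mathbb E\|x_n-x^*\|^2-4\,\mathbb E\|x_{n+1}-x^*\|^2+10\,\mathbb E\zeta_n^2+4\sigma^2/b .$$
Averaging over $n$ gives $\mathbb E\rho(\hat x)^2\le4R^2/n_0+1534\sigma^2/b\le\varepsilon^2/4$. Markov's inequality finishes the proof. □

**Theorem 3.6.** *Let* (C1)–(C4) *hold, let $1\le d\le\infty$, and let $0<\varepsilon\le\min\{\sigma,LR/3\}$. A point $\hat x$ with $\mathbb P(\rho(\hat x)\le\varepsilon)\ge3/4$ can be computed in at most*
$$C\min\{d,\ell\}^{12}\ell^3\,\Psi$$
*rounds. If $d\ge\log\kappa$, then $C\Psi\log(2N)$ rounds suffice.*

*Proof.* The argument has three steps.

*Step 1. High dimension.* Suppose that $d=\infty$ or $\kappa^{2/(d+1)}<8d^2$. We use Algorithm 2 and note that $V\kappa^2=\Psi\kappa^{4/(d+1)}$. The last factor is at most $64d^4$, and it is at most $e^4$ when $d\ge\log\kappa$. Both assertions follow from Lemma 3.5.

In the remaining case, $\kappa^{2/(d+1)}\ge8d^2>e^2$, so $d<\log\kappa\le\ell$. Here we use Algorithm 1.

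*Step 2. Probability of success.* Suppose that all estimates are accurate. Since $\log(6R/\eta)\le C\ell$, Lemmas 3.2 and 3.4 give explicit bounds
$$\nu_1\le Cd^3\ell,\qquad\nu_2\le Cd\,m^{d-1}\ell$$
for the numbers of estimates of accuracy $\eta$ and $\omega$, respectively. We halt the algorithm with output $0$ if it would exceed one of these bounds or if $S$ becomes empty.

The inequalities (3.3) do not depend on the accuracy of the estimates. Hence every point at which an estimate is requested lies within $D=6d^{3/2}R$ of $x^*$. Apply Lemma 3.1 with $\beta=1/(4(\nu_1+\nu_2))$. With probability at least $3/4$ all estimates are accurate, and then $\rho(\hat x)\le\varepsilon$ by Lemma 3.4.

*Step 3. Number of rounds.* Since $m^{d-1}\le\kappa^2$, we have $\log(N/\beta)\le C\ell$. Furthermore,
$$\frac{\sigma^2}{\eta^2}\le Cd^9\,\frac{V\kappa^2}{m^2}\le Cd^9\Psi,\qquad\frac{\sigma^2}{\omega^2}=25dV,\qquad m^{d-1}V\le\Psi .$$
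As $V\ge1$, the total number of rounds is at most
$$C\nu_1(d^9\Psi+\ell)\ell+C\nu_2(dV+\ell)\ell\le Cd^{12}\ell^3\Psi .\qquad\square$$

For the distance to $\Omega$ we add a linear error bound.

(C5) For a known $\chi\ge1$, we have $L\operatorname{dist}(x,\Omega)\le\chi\rho(x)$ for all $x\in H$.

**Theorem 3.7.** *Let* (C1)–(C5) *hold, let $LR\le\chi\sigma$, and let $0<\Delta<R$. A point $\hat x$ with $\mathbb P(\operatorname{dist}(\hat x,\Omega)\le\Delta)\ge3/4$ can be computed in at most*
$$C\,\frac{\sigma^2}{L^2\Delta^2}\,\chi^{4d/(d+1)}\log^{15}(6N\chi)$$
*rounds.*

*Proof.* We halve the distance bound $\lceil\log_2(R/\Delta)\rceil$ times. Consider a stage that starts within distance $R'\le R$ of $\Omega$, and put $\varepsilon'=LR'/(6\chi)\le\sigma$. Run the method of Theorem 3.6 $q$ times from the current point, with parameters $R'$ and $\varepsilon'$, so that $\kappa=6\chi$.

At each output, estimate every $F_i$ by the median of $\lceil\log_2N\rceil+3q$ means of $\lceil144\sigma^2/\varepsilon'^2\rceil$ samples. Insert these estimates in (1.3), and keep the output with the least estimated residual.

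By Lemma 2.4, all $q$ residuals are estimated to within $\varepsilon'$, except with probability at most $q8^{-q}\le4^{-q}$. Some output has residual at most $\varepsilon'$, except with probability at most $4^{-q}$. If neither exception occurs, the selected point has residual at most $3\varepsilon'$. By (C5), it lies within $R'/2$ of $\Omega$.

Take $q=j+1$ in the $j$th stage from the end. The total failure probability is at most $2\sum_{q\ge2}4^{-q}<1/4$. In that stage $R'\ge2^{j-1}\Delta$, so its cost is at most
$$C(j+1)^24^{-j}\,\frac{\sigma^2\chi^2}{L^2\Delta^2}\,\chi^{2(d-1)/(d+1)}\log^{15}(6N\chi).$$
Summing over $j$ proves the theorem. □

## 4. Worst-Case Examples

We now show that the powers in Theorems 3.6 and 3.7 cannot be improved. After scaling, we take $L=1$. Only $F_1$ will be unknown and noisy. We set $A_1=0$, and $F_i=A_i=0$ for $i>2$.

**Example 4.1.** Let $2\le d<\infty$ and $k=d-1$, and write $x=(u,v)\in\mathbb R^k\times\mathbb R$. Let $\Gamma=4000$ and assume that $\kappa=R/\varepsilon\ge(3\Gamma)^3$. In this section we put
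$$m=\kappa^{2/(d+1)},\qquad a=3\varepsilon,\qquad r=\frac R{\Gamma m},\qquad\delta=\frac{a^2}r .$$
Since $1\le m\le\kappa^{2/3}$, we have $\delta\le a\le r\le R$. Note also that $\Psi=Vm^k=V\kappa^2/m^2$.

Let $\mathcal W$ be a maximal subset of the ball of radius $R$ in $\mathbb R^k$ whose points have mutual distances greater than $4r$. A comparison of volumes gives
$$|\mathcal W|\ge(\Gamma m/4)^k .$$
The *cells* $Z_w=\{(u,v):\|u-w\|\le2r\}$, $w\in\mathcal W$, are pairwise disjoint. Define
$$\varphi_w(u,v)=\big[\delta(\|u-w\|-r)+a\,(a+v)_+\big]_+,\qquad F^w=I-J_{\partial\varphi_w}.$$
The function $\varphi_w$ is convex and nonnegative, and it vanishes at $(w,0)$. Hence $F^w$ is the $1$-Lipschitz gradient of a convex function, and $F^w(w,0)=0$.

The vector $F^w(x)$ is a subgradient of $\varphi_w$ at $x-F^w(x)$. Its two components therefore satisfy
$$\|F^w_u(x)\|\le\delta,\qquad0\le F^w_v(x)\le a\qquad\text{for all }x. \tag{4.1}$$
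If $x\notin Z_w$, then $(p,q)=x-F^w(x)$ satisfies $\|p-w\|>2r-\delta\ge r$. Near $(p,q)$, the outer positive part in $\varphi_w$ can be dropped. Thus $v-q$ is a subgradient of $a(a+\cdot)_+$ at $q$, which gives
$$F^w_v(x)=h(v):=\min\{a,(a+v)_+\}\qquad\text{for }x\notin Z_w. \tag{4.2}$$

The oracle adds independent centered Gaussian noise to $F^w$. The noise has variance $\sigma^2/(2k)$ in each coordinate of $u$ and variance $\sigma^2/2$ in $v$, so (C4) holds.

The example offers two sources of information about $w$: a weak signal of size $\delta$, and a strong signal of size $a$ that is confined to $Z_w$. The next lemma shows that no adaptive combination of the two locates $w$ quickly.

**Lemma 4.2.** *Suppose that an algorithm uses $n$ samples of $F^w$ and returns $(\hat u,\hat v)$ with*
$$\mathbb P(\|\hat u-w\|\le R/2000)\ge3/4\quad\text{for every }w\in\mathcal W.$$
*Then $n\ge\Psi/(162\,\Gamma^2)$.*

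*Proof.* We may assume that $n\le\Psi$. Put $t=V/72$. Let $W_w$ be the event that $\|\hat u-w\|\le R/2000$ or that more than $t$ queries lie in $Z_w$. Let $P_w$, $P'_w$ and $P_0$ be the laws of the run when the oracle has mean
$$(F^w_u,F^w_v),\qquad(F^w_u,h),\qquad(0,h),$$
respectively, with the same noise distribution. By assumption, $P_w(W_w)\ge3/4$.

*Step 1. $P'_w(W_w)\ge1/2$ for every $w$.*

Let $P''_w$ be the law of the run when the first $\lfloor t\rfloor$ queries in $Z_w$ are answered as under $P_w$, and all other queries as under $P'_w$. By (4.2), the runs under $P_w$ and $P''_w$ can be coupled to agree until more than $t$ queries have been placed in $Z_w$. If this happens, $W_w$ occurs in both runs. Hence $P''_w(W_w)=P_w(W_w)$.

By (2.1) and (4.1),
$$\mathrm{KL}(P''_w\|P'_w)\le ta^2/\sigma^2=1/8 .$$
The first inequality of Lemma 2.5 gives $P'_w(W_w)\ge3/4-1/4$.

*Step 2. $P_0(W_w)\le(296/\Gamma)^k$ for some $w$.*

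We have $R/2000=2rm$, and the balls of radius $2r$ about the points of $\mathcal W$ are disjoint. So at most $(1+m)^k\le(2m)^k$ points of $\mathcal W$ lie within $R/2000$ of $\hat u$. At most $n/t\le72m^k$ cells receive more than $t$ queries.

In any run, therefore, at most $(74m)^k$ of the events $W_w$ occur. The claim follows by averaging over $\mathcal W$.

*Step 3. The bound on $n$.*

Fix the point $w$ from Step 2. By (2.1), (4.1) and the second inequality of Lemma 2.5,
$$\frac{nk\delta^2}{\sigma^2}\ge\mathrm{KL}(P'_w\|P_0)\ge\frac k2\log\frac\Gamma{296}-\log2\ge\frac k2\log\frac\Gamma{1184}\ge\frac k2 .$$
Since $\delta=9\Gamma\varepsilon^2m/R$, we conclude that
$$n\ge\frac{\sigma^2}{2\delta^2}=\frac{V\kappa^2}{162\,\Gamma^2m^2}=\frac\Psi{162\,\Gamma^2}.\qquad\square$$

For $d=1$ and for small $\kappa$, a two-point bound is enough. Let $e$ be a unit vector, $\Delta>0$ and $0<\mu\le1$. Let $F_1(x)=\mu(x-x^*)$ with $x^*\in\{0,3\Delta e\}$, and add Gaussian noise of variance $\sigma^2$ along $e$. After $n$ samples, the divergence between the two runs is $9n\mu^2\Delta^2/(2\sigma^2)$. By Lemma 2.5, locating $x^*$ to within $\Delta$ with probability $3/4$ requires
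$$n\ge\frac{\sigma^2}{9\mu^2\Delta^2}. \tag{4.3}$$

**Theorem 4.3.** *Let $N\ge2$, $1\le d\le\infty$, $\sigma>0$ and $0<\varepsilon\le LR/3$. Then $n^*\ge c_0\Psi$. This holds already for problem* (1.2), *with $F$ the gradient of a convex function, $K$ a known half-space, and additive Gaussian noise.*

*Proof.* Let $K=\{v\ge0\}$, where $v=\langle x,e\rangle$ for a unit vector $e$. Take $F_2=0$ and $A_2=N_K$.

If $d=1$ or $\kappa<(3\Gamma)^3$, then $\Psi\le CV$. The claim follows from (4.3) with $\mu=1$ and $\Delta=\varepsilon$.

Otherwise, suppose first that $d<\infty$, and take $F_1=F^w$. Then $(w,0)\in\Omega$, so (C1)–(C4) hold. If $\rho(\hat x)\le\varepsilon$, then $\hat v\ge-\varepsilon$ and $\|F^w(\hat x)\|\le\varepsilon$. Since $h(\hat v)\ge2\varepsilon$, (4.2) forces $\hat x\in Z_w$. Hence $\|\hat u-w\|\le2r\le R/2000$, and Lemma 4.2 applies.

If $H$ is infinite-dimensional, regard $\mathbb R^d$ as a subspace of $H$ and compose $F^w$ with the orthogonal projection onto it. Projecting the queries and the output gives an algorithm in $\mathbb R^d$. The constant $c_0$ does not depend on $d$, so we may let $d\to\infty$. □

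The same proof works with $F_2=I-P_K$ and $A_2=0$. The lower bound thus also holds for common minimizers of two smooth convex functions. Theorems 3.6 and 4.3 together prove (1.5).

**Example 4.4.** Keep $F_1=F^w$ from Example 4.1. Take $F_2=0$ and $A_2=N_K$, where $K$ is now the disc $\{(u,0):\|u\|\le R\}$. We claim that $\Omega=\{(w,0)\}$ and that (C5) holds with $\chi=4\kappa/3$.

First let $x=(u,0)\in K$, $g=F^w(x)$ and $(p,q)=x-g$. We show that
$$\|u-w\|\le(2R/a)\|g\|. \tag{4.4}$$
This is clear if $\|g\|\ge a$. If $\|g\|<a$, then $q>-a$, and near $(p,q)$ we have $\varphi_w(u',v')=[\delta\|u'-w\|+av']_+$. The bracket cannot be positive at $(p,q)$, because that would give $g_v=a$. Hence $\delta\|p-w\|\le-aq\le a\|g\|$. It follows that $\|u-w\|\le(1+r/a)\|g\|$, which implies (4.4).

For arbitrary $x$, (1.3) gives $\|x-P_Kx\|\le\rho(x)/2$, and so $\|F^w(P_Kx)\|\le\frac32\rho(x)$. By (4.4),
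$$\|x-(w,0)\|\le\Big(\frac12+\frac{3R}a\Big)\rho(x)\le\frac{4\kappa}3\,\rho(x).$$
This proves the claim. The argument is unchanged when $\mathbb R^d$ is embedded in a larger space as above.

**Theorem 4.5.** *Let $N\ge2$, $1\le d\le\infty$, $\sigma>0$, $\chi\ge1$ and $0<\Delta\le R/2000$. Any algorithm that achieves $\mathbb P(\operatorname{dist}(\hat x,\Omega)\le\Delta)\ge3/4$ whenever* (C1)–(C5) *hold needs at least*
$$c_0\,\frac{\sigma^2}{L^2\Delta^2}\,\chi^{4d/(d+1)}$$
*rounds.*

*Proof.* If $d=1$ or $3\chi/4<(3\Gamma)^3$, use (4.3) with $\mu=1/\chi$ and $F_2=A_2=0$.

Otherwise, use Example 4.4 with radius $R'=2000\Delta\le R$ and $\varepsilon=4R'/(3\chi)$, so that $\kappa=3\chi/4$. A successful output satisfies $\|\hat u-w\|\le R'/2000$. Lemma 4.2 gives
$$n\ge c_0\Psi=c_0(\sigma/R')^2\kappa^{4d/(d+1)},$$
which is the required bound. The case $d=\infty$ follows as in Theorem 4.3. □

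## 5. Conclusions

With fresh unbiased noise of bounded variance, two or more monotone inclusions with a common solution have sample complexity of order $\varepsilon^{-4d/(d+1)}$, up to logarithms. The bounds match uniformly in the dimension whenever $\varepsilon\le\min\{\sigma,LR/3\}$. Under a linear error bound, in the noise-dominated range of Theorems 3.7 and 4.5, the same exponent gives the dependence on the condition number.

Three questions are left open. We have not determined the exact logarithmic factors in finite dimension. We count parallel rounds, so the optimal number of individual samples is determined only up to a further factor $N$. Finally, our lower bounds do not cover stronger oracles that can evaluate one random sample at several points.
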